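# A short proof of the characterization of universally equivalent losses

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In multi-class classification we predict a label $Y\in\{1,\dots,k\}$ from an observation $X$, usually by minimizing a surrogate for the 0-1 loss. When $X$ must first pass through a quantizer $q$, the surrogate is also used to choose $q$. Two losses are *universally equivalent* if, under every distribution of $(X,Y)$, their optimal risks rank quantizers in the same order.

For two classes, Nguyen, Wainwright and Jordan [NWJ09] characterized this relation through $f$-divergences. The main theorem of the report [Rep, Theorem 4.1] states the answer for all $k$: the functions $f$ associated with the two losses must agree up to a positive factor and an affine term. The report proves necessity only for $k=2$. It constructs matrices with prescribed margins to reduce the problem to "order equivalence" of convex functions, and then uses rational approximation, Karamata's inequality and a dyadic induction. The closest earlier work is that of Duchi, Khosravi and Ruan [DKR18], who treat all $k$ for losses bounded below. They also reduce to order equivalence (their Lemmas 5.1 and 5.2), and the center of their proof is a characterization of order-equivalent closed convex functions (their Lemma 5.3).

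Related questions arise in the comparison of experiments. Feldman [Fel72] determines the transformations of an uncertainty function that preserve the partial order it induces on experiments. Whitmeyer [Whi24] recovers a decision problem with finitely many undominated actions from rankings of experiments together with utility differences.

The aim of this note is to prove the theorem for all $k$, without a lower bound on the losses, by a scaling argument. We shift the losses so that $k$ fixed kinds of quantizer cell have zero risk. Any one or two small cells can then be completed to a quantizer at no cost, so ranking quantizers includes ranking cells. The risk of a cell scales with its mass, so any two nonzero cell risks can be balanced by rescaling, and an exact tie for one loss is an exact tie for the other. This forces the two risks to be proportional. No theory of order-equivalent functions is needed, and the proof of necessity uses neither convexity nor continuity of $f$. It also shows that equivalence can be tested on one distribution, using quantizers with $k+2$ values.

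Several ingredients are not new. The correspondence in §3 is standard [DeG62, GW12, DKR18]. Normalizing by an affine function already occurs in [Rep]. The last step is the familiar argument from utility theory that a preference has, up to scale, at most one representation that is homogeneous of degree one; it is close in spirit to the uniqueness of von Neumann–Morgenstern utility. The contribution here is the reduction to that step by cells of zero risk. No outside result is used in the proofs.

## 2 Quantized $f$-divergences

Throughout, $k\ge2$, the standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$, and $\mathbf 1$ is the all-ones vector. A *quantizer* is a measurable map $q:\mathcal X\to\{1,\dots,m\}$, for any finite $m$. Its *cells* $A_z=q^{-1}(z)$ may be empty.

For a convex $f:\mathbb R_+^{k-1}\to\mathbb R$ and $p\in\mathbb R_+^k$ with $p_k>0$, put $\tilde f(p)=p_kf(p_1/p_k,\dots,p_{k-1}/p_k)$. When $p_k=0$ we use the usual convention $\tilde f(p)=\lim_{\varepsilon\downarrow0}\tilde f(p+\varepsilon\mathbf 1)$. The quantized $f$-divergence of distributions $P_1,\dots,P_k$ on $\mathcal X$ is

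$$
D_f(P_1,\dots,P_{k-1}\,\|\,P_k\mid q)=\sum_{z=1}^m\tilde f\big(P_1(A_z),\dots,P_k(A_z)\big).
$$

The arguments of $f$ are likelihood ratios, so its domain is the nonnegative orthant, as in [DKR18] and the appendix of [Rep].

## 3 Correspondence between cell risks and $f$-divergences

A *loss* is a map $\Phi:\mathcal A\to\mathbb R^k$ on a nonempty set of decisions, where $\Phi_y(\alpha)$ is the cost of decision $\alpha$ when $Y=y$. In [Rep] the decisions are vectors with $\mathbf 1^T\alpha=0$; here $\mathcal A$ is arbitrary. Define

$$
H_\Phi(u)=\inf_{\alpha\in\mathcal A}u^T\Phi(\alpha)\in[-\infty,\infty),\qquad u\in\mathbb R_+^k .
$$

This function is *homogeneous*: $H_\Phi(0)=0$, and $H_\Phi(\lambda u)=\lambda H_\Phi(u)$ for $\lambda>0$.

Given a distribution of $(X,Y)$, the *cell vectors* $u^1,\dots,u^m\in\mathbb R_+^k$ of $q$ have entries $u^z_y=\mathbb P(Y=y,\ q(X)=z)$. They sum to the prior of $Y$. A discriminant $\gamma:\{1,\dots,m\}\to\mathcal A$ chooses its decision separately on each cell, so the optimal risk of $q$ is

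$$
R_\Phi(q)=\inf_\gamma\mathbb E\big[\Phi_Y(\gamma(q(X)))\big]=\sum_{z=1}^mH_\Phi(u^z). \tag{1}
$$

Fix a prior $\pi$ with positive entries, so that every class has a conditional distribution. Write $R_\Phi=H_\Phi(\pi)$ for the prior Bayes risk. The function associated with $\Phi$ in [Rep] is

$$
\begin{aligned}
f_\Phi(t)&=\sup_\alpha\Big\{R_\Phi-\pi_k\Phi_k(\alpha)-\sum_{y<k}\pi_y\Phi_y(\alpha)t_y\Big\}\\
&=R_\Phi-H_\Phi(\pi_1t_1,\dots,\pi_{k-1}t_{k-1},\pi_k).
\end{aligned} \tag{2}
$$

As in the theorem of [Rep], we assume that $f_\Phi$ is real-valued. It is then closed and convex, being a supremum of affine functions. The nonnegative multiples of the arguments of $H_\Phi$ in (2) form the cone

$$
C=\{u\in\mathbb R_+^k: u_k>0\}\cup\{0\},
$$

so our assumption says exactly that $H_\Phi$ is finite on $C$.

**Proposition 3.1.** *Let $\Phi$ and $\Psi$ be losses with $f_\Phi$ and $f_\Psi$ real-valued.*

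*(a) For $a\in\mathbb R$, the function $f_\Phi-af_\Psi$ is affine if and only if $H_\Phi-aH_\Psi$ agrees on $C$ with a linear function.*

*(b) For every $u\in\mathbb R^k_+$, we have $H_\Phi(u+\varepsilon\pi)\to H_\Phi(u)$ as $\varepsilon\downarrow0$.*

*Proof.* A homogeneous function on $C$ is determined by its values on the slice $u_k=\pi_k$. The affine functions on this slice are exactly the restrictions of linear functions on $\mathbb R^k$. Together with (2), this gives (a). For (b), every decision $\alpha$ satisfies

$$
H_\Phi(u)+\varepsilon H_\Phi(\pi)\le H_\Phi(u+\varepsilon\pi)\le(u+\varepsilon\pi)^T\Phi(\alpha).
$$

Let $\varepsilon\downarrow0$ and then take the infimum over $\alpha$. This argument also applies when $H_\Phi(u)=-\infty$. $\square$

By (2) and (b), we have $\tilde f_\Phi(p)=p_kR_\Phi-H_\Phi(\pi_1p_1,\dots,\pi_kp_k)$ on all of $\mathbb R_+^k$. If $Y$ has prior $\pi$ and $P_y$ is the law of $X$ given $Y=y$, summing over cells recovers the known identity

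$$
D_{f_\Phi}(P_1,\dots,P_{k-1}\,\|\,P_k\mid q)=R_\Phi-R_\Phi(q). \tag{3}
$$

## 4 Characterization of universally equivalent losses

**Definition.** Losses $\Phi$ and $\Psi$ are *universally equivalent* if

$$
R_\Phi(q_1)\le R_\Phi(q_2)\iff R_\Psi(q_1)\le R_\Psi(q_2) \tag{4}
$$

for every space $\mathcal X$, every distribution of $(X,Y)$, and all quantizers $q_1,q_2$.

Let $\mathbb P^*$ be the distribution under which $Y$ has prior $\pi$ and, given $Y=y$, the observation $X$ is uniform on $[y-1,y)$.

**Theorem 4.1.** *Let $\Phi$ and $\Psi$ be losses with associated functions $f_\Phi,f_\Psi:\mathbb R_+^{k-1}\to\mathbb R$. The following are equivalent.*

*(i) $\Phi$ and $\Psi$ are universally equivalent.*

*(ii) Under $\mathbb P^*$, relation (4) holds for all quantizers with at most $k+2$ values.*

*(iii) There are $a>0$, $b\in\mathbb R^{k-1}$ and $c\in\mathbb R$ such that $f_\Phi(t)=af_\Psi(t)+b^Tt+c$ for all $t\in\mathbb R_+^{k-1}$.*

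The equivalence of (i) and (iii) is the main theorem of [Rep]. The proof is in Appendix A.

**Remark.** For losses bounded below, the case treated in [DKR18], the difficult implication (i) ⇒ (iii) takes one paragraph.

Subtract constants so that every $\Phi_y$ and $\Psi_y$ has infimum zero. Then $H_\Phi,H_\Psi\ge0$, and a cell containing only one class has zero risk. Under $\mathbb P^*$, given $u\in\mathbb R_+^k$ and a small $\varepsilon>0$, let $q$ report "erased" on a set with cell vector $\varepsilon u$, and report the label elsewhere. Its risks are $\varepsilon H_\Phi(u)$ and $\varepsilon H_\Psi(u)$. Hence $H_\Phi$ and $H_\Psi$ order $\mathbb R_+^k$ in the same way. Unless both vanish identically, there is an $s$ with $H_\Psi(s)=1$ and $H_\Phi(s)>0$. The vectors $u$ and $H_\Psi(u)s$ are tied for $H_\Psi$, hence for $H_\Phi$. That is, $H_\Phi(u)=H_\Phi(s)H_\Psi(u)$, and (2) gives (iii).

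Without a lower bound, a cell containing only one class may have risk $-\infty$. The proof in the appendix therefore uses mixed cells in their place.

**Remark.** The theorem also covers two other readings of the definition.

First, one may require (4) only for distributions with prior $\pi$. By (3), this says that $D_{f_\Phi}$ and $D_{f_\Psi}$ order quantizers alike for all $P_1,\dots,P_k$. The condition lies between (i) and (ii), so it is equivalent to both.

Second, one may allow only finite spaces $\mathcal X$. This changes nothing, since replacing $X$ by the pair $(q_1(X),q_2(X))$ preserves all four risks in (4).

## 5 The equivalence class of the 0-1 loss

We recover the applications given in [Rep].

**Example.** Under the 0-1 loss, a decision selects one label and pays $1$ if it is wrong. Thus $H_{0\text{-}1}(u)=\mathbf 1^Tu-\max_yu_y$.

**Example.** The hinge loss of [LLW04] is $\Phi_y(\alpha)=\sum_{j\ne y}(1+\alpha_j)_+$, where $\alpha\in\mathbb R^k$ and $\mathbf 1^T\alpha=0$. Since $\sum_j(1+\alpha_j)_+\ge k$,

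$$
u^T\Phi(\alpha)=\sum_{j=1}^k(\mathbf 1^Tu-u_j)(1+\alpha_j)_+\ge kH_{0\text{-}1}(u).
$$

Equality holds at $\alpha=ke_j-\mathbf 1$ when $u_j$ is a largest entry of $u$. Hence $H_{\rm hinge}=kH_{0\text{-}1}$.

Substituting these formulas into (2) and applying Theorem 4.1 gives the following.

**Corollary 5.1.** *A loss $\Phi$ with $f_\Phi$ real-valued is universally equivalent to the 0-1 loss if and only if*

$$
f_\Phi(t)=a\max\{\pi_1t_1,\dots,\pi_{k-1}t_{k-1},\pi_k\}+b^Tt+c
$$

*for some $a>0$, $b\in\mathbb R^{k-1}$ and $c\in\mathbb R$. The hinge loss has this property.*

## Appendix A

**Proof of Theorem 4.1.** The implication (i) ⇒ (ii) is immediate.

*(iii) ⇒ (i).* By Proposition 3.1(a), there is an $\ell\in\mathbb R^k$ with $H_\Phi(u)=aH_\Psi(u)+\ell^Tu$ on $C$. By part (b), this identity extends to $\mathbb R_+^k$. Under a distribution with any prior $\pi'$, equation (1) now gives $R_\Phi(q)=aR_\Psi(q)+\ell^T\pi'$ for every $q$. Since $a>0$, relation (4) follows, even when some risks equal $-\infty$.

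*(ii) ⇒ (iii).* We proceed in three steps.

*Step 1: normalize.* The vectors $r_y=\pi_y(e_y+\pi)/2$, for $1\le y\le k$, lie in $C$ and sum to $\pi$. Their span therefore contains every $e_y$, so they form a basis. Adding a constant vector $d$ to a loss adds $d^Tu$ to its function $H(u)$, and adds $d^T\pi$ to every risk under $\mathbb P^*$. This affects neither (ii) nor (iii). Choosing $d$ suitably for each loss, we may assume that

$$
H_\Phi(r_y)=H_\Psi(r_y)=0\qquad(1\le y\le k).
$$

*Step 2: compare cells.* Under $\mathbb P^*$, any vectors $u^1,\dots,u^m\in\mathbb R_+^k$ with sum $\pi$ are the cell vectors of a quantizer. Indeed, cut each $[y-1,y)$ into intervals of lengths $u^1_y/\pi_y,\dots,u^m_y/\pi_y$, and map the $z$th interval to $z$.

Given $u,v\in C$, write $\pi-\varepsilon u-\varepsilon v=\sum_y\beta_yr_y$. Each $\beta_y$ tends to $1$ as $\varepsilon\to0$. So for all small $\varepsilon>0$ there is a quantizer with cell vectors

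$$
\varepsilon u,\quad\varepsilon v,\quad\beta_1r_1,\ \dots,\ \beta_kr_k .
$$

By (1) and Step 1, its $\Phi$-risk is $\varepsilon\big(H_\Phi(u)+H_\Phi(v)\big)$, and likewise for $\Psi$. Compare it with the quantizer built from the pair $(w,0)$, using one $\varepsilon$ small enough for both. Applying (4) in both orders shows that, for all $u,v,w\in C$,

$$
\operatorname{sign}\big(H_\Phi(u)+H_\Phi(v)-H_\Phi(w)\big)=\operatorname{sign}\big(H_\Psi(u)+H_\Psi(v)-H_\Psi(w)\big), \tag{5}
$$

where $\operatorname{sign}0=0$.

*Step 3: rescale.* Taking $v=w=0$ in (5) shows that $H_\Phi$ and $H_\Psi$ have the same sign at each point of $C$. If both vanish on $C$, then (iii) holds with $a=1$. Otherwise fix $s\in C$ with $H_\Psi(s)\ne0$, and put $a=H_\Phi(s)/H_\Psi(s)>0$.

Given $u\in C$, choose $\lambda,\mu\ge0$ with $H_\Psi(u)=(\mu-\lambda)H_\Psi(s)$. For $v=\lambda s$ and $w=\mu s$, the right side of (5) is zero. So is the left side, which means that

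$$
H_\Phi(u)=(\mu-\lambda)H_\Phi(s)=aH_\Psi(u).
$$

Proposition 3.1(a) now gives (iii). $\square$

## References

[DeG62] M. H. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 33(2):404–419, 1962.

[DKR18] J. Duchi, K. Khosravi and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 46(6B):3246–3275, 2018. Lemma numbers refer to arXiv:1603.00126.

[Fel72] D. Feldman. Some properties of Bayesian orderings of experiments. *Annals of Mathematical Statistics*, 43(5):1428–1440, 1972.

[GW12] D. García-García and R. C. Williamson. Divergences and risks for multiclass experiments. In *Conference on Learning Theory*, 2012.

[LLW04] Y. Lee, Y. Lin and G. Wahba. Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, 99(465):67–81, 2004.

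[NWJ09] X. Nguyen, M. J. Wainwright and M. I. Jordan. On surrogate loss functions and $f$-divergences. *Annals of Statistics*, 37(2):876–904, 2009.

[Rep] Report on generalized $f$-divergences and universally equivalent multi-class losses. Manuscript; the copy used here carries no title or author names.

[Whi24] M. Whitmeyer. Can one hear the shape of a decision problem? arXiv:2403.06344, 2024.
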